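# Optimum Second-Order Rates of Intrinsic Randomness with Quantum Side Information and $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The intrinsic randomness problem is studied when the generated number must also be independent of a quantum system correlated with the source. The source is i.i.d., with finite alphabet, finite-dimensional side information and positive conditional varentropy. We first show that, at each second-order rate, one sequence of mappings is asymptotically optimal for all divergences that obey data processing and are uniformly continuous in trace norm. The optimum is the divergence of an explicit pair of states of a normal variable and finitely many thermal oscillators. This covers the bounded measured, Hirche–Tomamichel and (for operator convex $f$) Petz $f$-divergences. Next, for sources of full rank, we extend the formula to functions $f$ with finite slope at infinity and subpolynomial growth at zero, which include the reverse relative entropy. If either condition is dropped, the result fails for some source of full rank. Finally, for strictly positive classical sources, we determine the first-order optimum rate for every $f$ with finite slope at infinity. It falls below the conditional entropy once the growth exponent of $f$ at zero exceeds a critical value.

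## I. Introduction

The *intrinsic randomness* problem asks how large a uniform random number can be approximated by a function of a given source. Vembu and Verdú [2] determined the first-order optimum rate, and Hayashi [3] the second-order one. Nomura [4] and Nomura and Yagi [1] measured the error by an $f$-divergence. Two conditions on $f$ appear in [1]: a finite slope at infinity, called C2'), and subpolynomial growth at zero, called C3). The latter is used there only for the companion problem of resolvability, and its necessity is raised as a question. For intrinsic randomness, the rate at error $\Delta$ depends on the suitably normalized $f$ only through the number $f^{-1}(\Delta)$.

In cryptography the output must also be independent of side information $E$, which may be quantum [5]. Tomamichel and Hayashi [6] obtained the second-order rate for the purified distance when the reference state on $E$ is optimized. When the reference is the true marginal, Shen, Gao and Cheng [7] solved the case of the trace distance (see also [10]). Anshu, Berta, Jain and Tomamichel [8] gave one-shot bounds through a partially smoothed min-entropy. Abdelhadi and Renes [9] found that its second-order term does not have the same form for all states. For classical $E$, Hayashi and Tan [11] studied Rényi criteria.

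The closest work is that of Berta, Cheng and Tomamichel [12]. For *classical* $E$ and *bounded* $f$-divergences, they showed that the least error at $\log M_n=nH(X|E)+L\sqrt n$ tends to
$$\mathbb E\,f\Big(\Phi\big((\sqrt{V_1}Z-L)/\sqrt{V_2}\big)\Big).\tag{1}$$
Here $Z$ is standard normal with distribution function $\Phi$, and $V_1+V_2$ is the conditional varentropy. Their theorem covers neither quantum side information nor functions such as $f(t)=-\log t$, which is one of the main examples in [1].

This paper treats both. For i.i.d. finite-dimensional sources with positive conditional varentropy, we prove the following.

1. The pair (actual output, ideal output) of *every* mapping can be processed asymptotically into one explicit pair of states of a Gaussian system. For a suitable mapping the processing can be reversed. This gives the optimum for all uniformly continuous divergences obeying data processing at once (Theorem 3.3).
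2. For sources of full rank, the formula extends under C2') and C3) to three standard families of quantum $f$-divergences (Theorem 4.2).
3. Both conditions are needed for the formula to give a finite rate for all such sources (Corollary 5.1). For strictly positive classical sources, we find the exact first-order rate under C2') alone (Theorem 5.1).

The function $\Phi((q-L)/\sqrt{V_2})$ and the splitting of the variance are taken from [12]. We also use the distributions of Nussbaum and Szkoła [15], a test of Li [16], and the second-moment method of the leftover hash lemma [5]. The converse uses the polynomial size of the permutation-invariant algebra, in the spirit of Hayashi [20]. The Gaussian system is that of the quantum central limit theorem [17] and of quantum local asymptotic normality [18], [19].

Section II introduces the divergences and the Gaussian pair. Section III proves the direct and converse theorems. Section IV relaxes boundedness, and Section V examines the conditions on $f$. Section VI particularizes the formula, and Section VII concludes.

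## II. Preliminaries

Logarithms are natural. The trace norm and the Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. A channel is a completely positive trace-preserving map. We use the Powers–Størmer inequality $\|\alpha^{1/2}-\beta^{1/2}\|_2^2\le\|\alpha-\beta\|_1$.

### A. $f$-divergences

Let $f$ be convex and not affine on $(0,\infty)$, with $f(1)=0$. Put $D_f(P\|P')=\sum_zP'(z)f(P(z)/P'(z))$, with the usual limits at zeros. The conditions of [1] are as follows.

- **C2')** $c_f:=\lim_{u\to\infty}f(u)/u<\infty$.
- **C3)** $e^{-na}f(e^{-nb})\to0$ for all $a,b>0$.

Under C2') we always replace $f$ by $f(t)+c_f(1-t)$, as in [1]. This leaves $D_f$ unchanged and makes $f$ nonincreasing, with $c_f=0$ and $f(0)\in(0,\infty]$. Condition C3) is then equivalent to the vanishing of
$$s_f:=\limsup_{t\downarrow0}\frac{\log f(t)}{\log(1/t)}\in[0,\infty].$$
With the measure $m=f''$ on $(0,\infty)$, we have $f(t)=\int[(r-t)^+-(r-1)^+]\,m(dr)$. Let $f_k$ be obtained by restricting $m$ to $[1/k,\infty)$. Then $f_k(0)<\infty$, $f_k\uparrow f$, and $f_k=f$ on $[1/k,\infty)$.

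**Definition 2.1.** Let $\alpha=\sum_i a_i|\alpha_i\rangle\langle\alpha_i|$ and $\beta=\sum_j b_j|\beta_j\rangle\langle\beta_j|$ be states, written in orthonormal eigenbases.

- The *measured* divergence $D_f^{\rm M}(\alpha\|\beta)$ is the supremum of $D_f$ over measurements.
- The *Hirche–Tomamichel* divergence [13] is $D_f^{\rm H}(\alpha\|\beta)=\int[\operatorname{Tr}(r\beta-\alpha)^+-(r-1)^+]\,m(dr)$.
- For operator convex $f$, the *Petz* divergence [14] is $D_f^{\rm P}(\alpha\|\beta)=\mathbb Ef(\Theta)$, where $\Theta=a_i/b_j$ with probability $b_j|\langle\alpha_i|\beta_j\rangle|^2$.

All three obey data processing and reduce to $D_f$ on commuting states.

**Definition 2.2.** A real function $\mathbf D$ of pairs of finite-dimensional states is *regular* if it does not increase under channels and is uniformly continuous in trace norm, uniformly in the dimension.

For $K,c>0$, let $\mathcal C(K,c)$ be the class of pairs with $\operatorname{Tr}T\beta\le K(\operatorname{Tr}T\alpha)^c$ for every projection $T$. We call $\mathbf D$ *tame* if it is an increasing limit of regular divergences $\mathbf D_k$, and the convergence is uniform on each $\mathcal C(K,c)$.

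**Lemma 2.1.** Under C2'), the divergences of Definition 2.1 are regular if $f(0)<\infty$, and tame if C3) holds.

*Proof:* The integrand of $D_f^{\rm H}$ is regular for each $r$ and lies in $[0,\min(r,1)]$. Since $\int\min(r,1)\,dm=f(0)$, dominated convergence gives regularity when $f(0)<\infty$.

The projection $T$ onto the positive part of $r\beta-\alpha$ has $\operatorname{Tr}T\alpha\le r$. Hence $\operatorname{Tr}(r\beta-\alpha)^+\le Kr^{1+c}$ on $\mathcal C(K,c)$. Also $m([r,1])\le2f(r/2)/r$, so C3) gives $\int_0^1r^{1+c}dm<\infty$. Thus $D^{\rm H}_{f_k}\uparrow D^{\rm H}_f$ uniformly on $\mathcal C(K,c)$. These estimates survive every measurement, which settles $D_f^{\rm M}$.

For $D_f^{\rm P}$, the function $-f$ is operator monotone. Under either hypothesis, Löwner's representation [21, Ch. V] reads
$$f(t)=\int_{(0,\infty)}\Big(\frac r{r+t}-\frac r{r+1}\Big)m'(dr),\qquad\int\frac{r\,m'(dr)}{(1+r)^2}<\infty .$$
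Put $I_r=\mathbb E[r/(r+\Theta)]$. It obeys data processing, and $0\le I_r-\frac r{r+1}\le\frac1{r+1}$. From $\int e^{itx}\,dt/\cosh\pi t=1/\cosh(x/2)$ we get
$$1-I_r=\frac1{2\sqrt r}\int r^{-it}\operatorname{Tr}\big[\alpha^{1/2+it}\beta^{1/2-it}\big]\frac{dt}{\cosh\pi t}.$$
The function $x^{1+2it}$ is $|1+2it|$-Lipschitz on $[0,\infty)$, and therefore also on positive operators in the Hilbert–Schmidt norm. By Powers–Størmer, $I_r$ is regular. Since $\int dm'/(1+r)=f(0)$, regularity of $D_f^{\rm P}$ follows as before.

For tameness we use Li's test [16]. Order the $b_j$ increasingly, and let $T$ project onto the span of the vectors $v_j=\mathbf 1[\alpha\le tb_j]\,|\beta_j\rangle$. The $j$th Gram–Schmidt vector lies in the range of $\mathbf 1[\alpha\le tb_j]$, so $\operatorname{Tr}T\alpha\le t$. Also $\operatorname{Tr}T\beta\ge\sum_j b_j\|v_j\|^2=\Pr\{\Theta\le t\}$. Taking $t=\sqrt r$ gives $I_r\le\sqrt r+Kr^{c/2}$ on $\mathcal C(K,c)$.

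Since $m'([t,1])\le8f(t)$ for $t\le1/2$, this bound is $m'$-integrable near zero under C3). Restricting $m'$ to $[1/k,\infty)$ gives the required $\mathbf D_k$. ∎

### B. The source and its Gaussian pair

The source is a state $\rho=\sum_{x\in\mathcal X}|x\rangle\langle x|\otimes\rho_x$, where $\mathcal X$ is finite and $E$ has dimension $d$. Without loss of generality $\sigma:=\sum_x\rho_x>0$. Write $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. Identity factors are omitted, and logarithms and powers are taken on supports. Set
$$H=\operatorname{Tr}\rho(\log\sigma-\log\rho),\qquad J=\log\sigma-\log\rho-H,\qquad V=\operatorname{Tr}\rho J^2.$$
**We assume $V>0$ throughout.** This implies $0<H<\log|\mathcal X|$.

The quantum counterpart of $H(X|E=e)-H$ is the observable
$$Q=\log\sigma-H-\sigma^{-1/2}\Big(\sum_x\rho_x\log\rho_x\Big)\sigma^{-1/2}.$$
It satisfies $\operatorname{Tr}_X J\rho=\sigma^{1/2}Q\sigma^{1/2}$ and $\operatorname{Tr}\sigma Q=0$. Put $V_1=\operatorname{Tr}\sigma Q^2$ and $V_2=V-V_1$. Expanding the square shows that
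$$V_2=\big\|(J-\sigma^{1/2}Q\sigma^{-1/2})\rho^{1/2}\big\|_2^2\ge0 .$$
If $\rho>0$ then $V_2>0$, since otherwise $\log\rho_x$ would not depend on $x$ and $V$ would vanish. Define
$$g_L(q)=\Pr\{q+\sqrt{V_2}\,Z\ge L\}.$$

Let $\sigma=\sum_i s_iP_i$ with distinct eigenvalues $s_1>s_2>\cdots$, and put $Q_0=\sum_iP_iQP_i$. Let $\xi$ be centered normal with variance $\operatorname{Tr}\sigma Q_0^2$. For each $j=(i,i')$ with $i<i'$ and $P_iQP_{i'}\ne0$, take an oscillator with annihilation operator $\hat a_j$, and set
$$r_j=s_{i'}/s_i,\qquad\kappa_j=\sqrt{s_i-s_{i'}}\,\|P_iQP_{i'}\|_2 .$$
Let $\mathcal M$ be the von Neumann algebra of bounded functions of $\xi$ with values in the operators on the oscillators. Its trace is $\operatorname{tr}=\mathbb E_\xi\operatorname{Tr}$. Define
$$\tau=\bigotimes_j(1-r_j)r_j^{\hat a_j^*\hat a_j},\qquad\hat Q=\xi+\sum_j\kappa_j(\hat a_j+\hat a_j^*),\qquad\omega_L=\tau^{1/2}g_L(\hat Q)\,\tau^{1/2}.\tag{2}$$
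In the state $\tau$, the observable $\hat Q$ has law $N(0,V_1)$. Hence $0\le\omega_L\le\tau$ and $\operatorname{tr}\omega_L=\Phi(-L/\sqrt V)$.

### C. Comparison of pairs

For a subnormalized state $\omega$ and a state $\beta$, write
$$[\omega,\beta]=\big(\omega\oplus(1-\operatorname{Tr}\omega),\ \beta\oplus0\big).$$
We call the added dimension the *flag*, and $[\omega_L,\tau]$ the *Gaussian pair*.

Write $(\alpha_n,\beta_n)\succeq(\alpha_n',\beta_n')$ if some channels $\mathcal T_n$ satisfy $\|\mathcal T_n\alpha_n-\alpha_n'\|_1+\|\mathcal T_n\beta_n-\beta_n'\|_1\to0$. This relation is transitive. Moreover,
$$\omega_n'\le\omega_n\quad\Longrightarrow\quad[\omega_n',\beta_n]\succeq[\omega_n,\beta_n],\tag{3}$$
because a channel can turn part of the flag into $\omega_n-\omega_n'$.

To evaluate divergences on the Gaussian pair, let $e_k$ project onto at most $k$ quanta. Take increasing finite partitions of the range of $\xi$ that generate its Borel sets, ignoring null cells. Let $\mathcal E_k$ compress by $e_k$ and average over the cells of the $k$th partition. Its range $\mathcal N_k$ is a finite-dimensional algebra with unit $e_k$. The channels
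$$\mathcal R_k\alpha=\mathcal E_k\alpha+\operatorname{tr}[(1-e_k)\alpha]\,e_k/\operatorname{tr}e_k$$
fix $\mathcal N_k$ and satisfy $\|\mathcal R_k\alpha-\alpha\|_1\to0$.

A regular $\mathbf D$ therefore extends uniquely by continuity to densities on $\mathcal M\oplus\mathbb C$. The extension obeys data processing, as one sees by restricting a channel to $\mathcal N_k$ or composing it with $\mathcal R_k$. We put
$$F_{\mathbf D}(L)=\mathbf D[\omega_L,\tau].\tag{4}$$
For tame $\mathbf D$ we put $F_{\mathbf D}=\sup_kF_{\mathbf D_k}$.

## III. Intrinsic Randomness Problem with Side Information

Let $\varphi:\mathcal X^n\to\{1,\dots,M\}$, and let $A=\bigoplus_{\mathbf x}A_{\mathbf x}$ be block diagonal. Put $\varphi(A)=\bigoplus_z\sum_{\mathbf x\in\varphi^{-1}(z)}A_{\mathbf x}$. The actual output is $\varphi(\rho_n)$. The ideal output is $\pi_M\otimes\sigma_n$, where $\pi_M$ is uniform.

**Definition 3.1.** Consider the sequences of mappings with $\limsup_n\mathbf D(\varphi_n(\rho_n)\|\pi_{M_n}\otimes\sigma_n)\le\Delta$. The *first-* and *second-order optimum rates* are
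$$S^{(1)}(\Delta)=\sup\liminf_{n}\frac{\log M_n}n,\qquad S^{(2)}(\Delta)=\sup\liminf_n\frac{\log M_n-nH}{\sqrt n},$$
where the suprema are over these sequences.

### A. Two limit lemmas

Let $\rho_n=\sum_{a>0}a\Pi_a$ and $\sigma_n=\sum_bb\Pi'_b$ be spectral decompositions. Let $\Lambda_n=\log(b/a)$ with probability $a\operatorname{Tr}\Pi_a\Pi_b'$. This is a sum of $n$ i.i.d. variables with mean $H$ and variance $V$. For a threshold $h$, split $\rho_n^{1/2}=\Gamma+B$, where
$$\Gamma=\sum_b\Pi_b'\,\rho_n^{1/2}\,\mathbf 1[\rho_n\le be^{-h}].$$
The operators $\Pi_b'\Pi_a$ are orthogonal in the Hilbert–Schmidt inner product. Thus $\|B\|_2^2=\Pr\{\Lambda_n<h\}=1-\|\Gamma\|_2^2$.

For an observable $Y$ on $E$, let $Y_n$ be the sum of its $n$ copies divided by $\sqrt n$. Put
$$\gamma_n=\operatorname{Tr}_X\Gamma\Gamma^*,\qquad\omega_{n,L}=\sigma_n^{1/2}g_L(Q_n)\sigma_n^{1/2}.$$

**Lemma 3.1.** If $h=nH+L\sqrt n+o(\sqrt n)$, then $\|\gamma_n-\omega_{n,L}\|_1\to0$ and $\|\operatorname{Tr}_X\Gamma B^*\|_1\to0$.

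*Proof:* For a bounded function $u$, define
$$\Psi_n(u)=\sum_{a,b}u\Big(\frac{\log(b/a)-nH}{\sqrt n}\Big)\sqrt a\,\Pi_b'\Pi_a,\qquad(Nu)(q)=\mathbb E\,u(q+\sqrt{V_2}Z).$$
We claim that, for bounded $u,w$ with finitely many discontinuities,
$$\big\|\operatorname{Tr}_X\Psi_n(u)\Psi_n(w)^*-\sigma_n^{1/2}\,N(u\bar w)(Q_n)\,\sigma_n^{1/2}\big\|_1\to0.\tag{5}$$

First let $u(y)=e^{isy}$ and $w(y)=e^{ity}$, and put $\theta=(s-t)/\sqrt n$. The two terms of (5) are $\sigma_n^{1/2}K_i^{\otimes n}\sigma_n^{1/2}$ for $i=1,2$, where
$$K_1=e^{-i\theta H}\sigma^{-\frac12+\frac{is}{\sqrt n}}\Big(\sum_x\rho_x^{1-i\theta}\Big)\sigma^{-\frac12-\frac{it}{\sqrt n}},\qquad K_2=e^{-\theta^2V_2/2}e^{i\theta Q}.$$
Both equal $1+i\theta Q+O(1/n)$, and both satisfy $\operatorname{Tr}\sigma K_i=1-\theta^2V/2+O(n^{-3/2})$. Hence
$$\operatorname{Tr}\sigma K_i^*K_{i'}=1-\theta^2V_2+O(n^{-3/2})\qquad(i,i'\in\{1,2\}).$$
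The $n$th powers of these four numbers have the same limit, so $\|(K_1^{\otimes n}-K_2^{\otimes n})\sigma_n^{1/2}\|_2\to0$. This gives (5) for exponentials, because
$$\|\sigma_n^{1/2}A\sigma_n^{1/2}\|_1\le\|A\sigma_n^{1/2}\|_2.\tag{6}$$

Both terms of (5) are sesquilinear in $(u,w)$. The first has trace norm at most $\|\Psi_n(u)\|_2\|\Psi_n(w)\|_2$, and $\|\Psi_n(u)\|_2^2=\mathbb E|u((\Lambda_n-nH)/\sqrt n)|^2$. By (6), the squared trace norm of the second is at most $\mathbb E|(u\bar w)(Q_n+\sqrt{V_2}Z)|^2$, with $Q_n$ measured in $\sigma_n$. Both random arguments converge in law to $N(0,V)$. Approximating $u,w$ in $L^2(N(0,V))$ by uniformly bounded trigonometric polynomials proves (5).

Finally, $\|\Gamma-\Psi_n(\mathbf 1_{[L,\infty)})\|_2\to0$ by the central limit theorem. Apply (5) with $u=\mathbf 1_{[L,\infty)}$, taking $w=u$ and then $w=1-u$. ∎

**Lemma 3.2.** $[\omega_{n,L},\sigma_n]\succeq[\omega_L,\tau]\succeq[\omega_{n,L},\sigma_n]$.

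*Proof:* By a diagonal argument, it suffices to make the limiting errors arbitrarily small. By (6) and the convergence in law of $Q_n$ to $\hat Q$, we may replace $g_L$ by a trigonometric polynomial $g$ with values in $[0,1]$. Denote the resulting operators by $\omega_n$ and $\omega$. All channels below leave the flag unchanged.

*Step 1: convergence of correlations.* For $j=(i,i')$ put $A_j=P_iQP_{i'}/\kappa_j$. With real $t$ and complex $w_j$, associate
$$Y=tQ_0+\sum_j(\bar w_jA_j+w_jA_j^*)\quad\text{with}\quad\hat Y=t\xi+\sum_j(\bar w_j\hat a_j+w_j\hat a_j^*).$$
In particular, $Q$ is associated with $\hat Q$. We have
$$\operatorname{Tr}\sigma^{1-p}A_j\sigma^pA_j^*=\frac{r_j^p}{1-r_j}=\operatorname{tr}\tau^{1-p}\hat a_j\tau^p\hat a_j^*\qquad(0\le p\le1).$$
The variances of $Q_0$ and $\xi$ agree, and the remaining cross terms vanish. Hence $\operatorname{Tr}\sigma^{1-p}Y\sigma^pY'=\operatorname{tr}\tau^{1-p}\hat Y\tau^p\hat Y'$.

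Let $\mathcal A$ be the C\*-algebra of bounded sequences $x=(x_1,x_2,\dots;x_\infty)$ generated by the elements $W(Y)=(e^{iY_1},e^{iY_2},\dots;e^{i\hat Y})$. We claim that
$$\operatorname{Tr}\sigma_n^{1/2}x_n\sigma_n^{1/2}x'_n\to\operatorname{tr}\tau^{1/2}x_\infty\tau^{1/2}x'_\infty\qquad(x,x'\in\mathcal A).\tag{7}$$
For $x=\prod_lW(Y^l)$ and $x'=\prod_lW(Y'^l)$, the left side is an $n$th power. Taylor expansion shows that it tends to
$$\exp\Big\{-q-q'-\sum_{l,l'}\operatorname{Tr}\sigma^{1/2}Y^l\sigma^{1/2}Y'^{l'}\Big\}.$$
Here $q=\frac12\sum_l\operatorname{Tr}\sigma(Y^l)^2+\sum_{l<l'}\operatorname{Tr}\sigma Y^lY^{l'}$, and $q'$ is defined likewise. By Wick's formula for thermal states, the right side of (7) is the same expression in $\tau$ and the $\hat Y$. Linearity and norm density give (7).

*Step 2: a finite-dimensional map.* The elements $x_\infty$ form a C\*-algebra that is weakly dense in $\mathcal M$. The matrix units of $\mathcal N_k$ are $\mathbf 1_C|i\rangle\langle i'|$, where $C$ is a cell and $|i\rangle,|i'\rangle$ are number states. Consider the finite row $(\mathbf 1_C|i\rangle\langle0|)_{C,i}$, which has norm one.

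By Kaplansky's density theorem [22, Thm. II.4.8], this row is a strong-\* limit of rows of norm less than one with entries in that C\*-algebra. Each such row lifts to a row $(x^{C,i})$ over $\mathcal A$ of norm less than one. Define
$$\zeta_0(\mathbf 1_C|i\rangle\langle i'|)=x^{C,i}(x^{C,i'})^*,\qquad\zeta(y)=\zeta_0(y)+\frac{\operatorname{tr}y}{\operatorname{tr}e_k}\big(1-\zeta_0(e_k)\big).$$
The map $\zeta:\mathcal N_k\to\mathcal A$ is unital and completely positive. We can make $\zeta(y)_\infty$ arbitrarily close to $\mathcal R_k^*(y)$ in the strong topology, uniformly on the unit ball of $\mathcal N_k$.

*Step 3: the channels.* Write $\approx$ when the limit superior of the trace distance can be made arbitrarily small by choosing first $k$ and then $\zeta$. Let $\mathcal T_n$ be the channel into $\mathcal N_k$ dual to $y\mapsto\zeta(y)_n$. Since $\mathcal N_k$ is finite-dimensional, (7) gives
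$$\tau_n:=\mathcal T_n\sigma_n\approx\mathcal R_k\tau\approx\tau,\qquad\mathcal T_n\omega_n\approx\mathcal R_k\omega\approx\omega .$$
This proves the first relation.

Since $\|\zeta_0(e_k)\|<1$, the density $\tau_n$ is invertible in $\mathcal N_k$. The Petz recovery map
$$\mathcal T_n'(\tau_n^{1/2}y\tau_n^{1/2})=\sigma_n^{1/2}\zeta(y)_n\sigma_n^{1/2}$$
is a channel and sends $\tau_n$ to $\sigma_n$.

Take $y=\mathcal E_k(g(\hat Q))$. Then $y\tau^{1/2}=\mathcal E_k(g(\hat Q)\tau^{1/2})$ tends to $g(\hat Q)\tau^{1/2}$ in $\|\cdot\|_2$ as $k\to\infty$. Together with Powers–Størmer, this gives $\tau_n^{1/2}y\tau_n^{1/2}\approx\omega\approx\mathcal R_k\omega$. By (7),
$$\|(\zeta(y)_n-g(Q_n))\sigma_n^{1/2}\|_2\to\|(\zeta(y)_\infty-g(\hat Q))\tau^{1/2}\|_2,$$
and the right side can be made arbitrarily small. By (6), $\mathcal T_n'\mathcal R_k\omega\approx\omega_n$. Also $\mathcal T_n'\mathcal R_k\tau\approx\sigma_n$. This proves the second relation. ∎

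### B. Direct and converse theorems

A *random mapping* assigns independent uniform values to the elements of $\mathcal X^n$.

**Theorem 3.1 (Direct part).** If $\log M_n=nH+L\sqrt n+o(\sqrt n)$, there are mappings $\varphi_n$ with
$$[\omega_L,\tau]\succeq(\varphi_n(\rho_n),\ \pi_{M_n}\otimes\sigma_n).$$
They may be chosen arbitrarily from sets whose probability under a random mapping tends to one.

*Proof:* For a random mapping and any block-diagonal $A$, independence gives
$$\mathbb E\|\varphi(A)-\pi_M\otimes\operatorname{Tr}_XA\|_2^2\le\|A\|_2^2.$$
Apply this to $\sigma_n^{-1/2}A$, and use $\|Y\|_1\le\sqrt M\|\sigma_n^{-1/2}Y\|_2$ on the output space. We obtain
$$\mathbb E\|\varphi(A)-\pi_M\otimes\operatorname{Tr}_XA\|_1\le\sqrt M\,\|\sigma_n^{-1/2}A\|_2 .$$
The state $\sigma_n$ has at most $(n+1)^d$ distinct eigenvalues. Each contributes at most $e^{-h}$ to the norm of $\Gamma^*\sigma_n^{-1}\Gamma$. Thus, for block-diagonal $A'$ with $\|A'\|_2\le1$,
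$$\mathbb E\|\varphi(\Gamma A')-\pi_M\otimes\operatorname{Tr}_X\Gamma A'\|_1\le\sqrt{(n+1)^dMe^{-h}}.\tag{8}$$
For later use, the choice $A'=\rho_n^{1/2}$ yields
$$\mathbb E\|\varphi(\rho_n)-\pi_M\otimes\sigma_n\|_1\le\sqrt{(n+1)^dMe^{-h}}+2\sqrt{\Pr\{\Lambda_n<h\}}.\tag{9}$$

Now take $h=\log M_n+n^{1/4}$ and expand $\rho_n=(\Gamma+B)(\Gamma+B)^*$. By Lemma 3.1 and (8) with $A'=\Gamma^*$ and $A'=B^*$,
$$\mathbb E\|\varphi(\rho_n)-\pi_{M_n}\otimes\gamma_n-\varphi(BB^*)\|_1\to0 .$$
Consider the channel that appends $\pi_{M_n}$ to the first summand and replaces the flag by the normalized $\varphi(BB^*)$. It sends $[\gamma_n,\sigma_n]$ to $(\pi_{M_n}\otimes\gamma_n+\varphi(BB^*),\ \pi_{M_n}\otimes\sigma_n)$. Markov's inequality and Lemmas 3.1 and 3.2 complete the proof. ∎

For the converse we must detect the part $B$ by a measurement. An arbitrary test could disturb $E^n$ and destroy the comparison with $\gamma_n$. We therefore enlarge the test until it commutes with every permutation-invariant observable.

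**Theorem 3.2 (Converse part).** If $\liminf_n(\log M_n-nH)/\sqrt n\ge L$, then every sequence of mappings satisfies
$$(\varphi_n(\rho_n),\ \pi_{M_n}\otimes\sigma_n)\succeq[\omega_L,\tau].$$

*Proof:* Put $\eta=e^{-n^{1/4}}$ and $h=\min\{\log M_n,\ nH+L\sqrt n\}-2n^{1/4}$. Lemma 3.1 applies, and $e^h\le\eta^2M_n$.

Let $\mathcal S$ be the algebra of permutation-invariant operators on $E^n$. It contains $\sigma_n$, $\gamma_n$ and all $\Pi_b'$, and $\dim\mathcal S\le(n+1)^{d^2}$. Let $Z_\lambda$ be its minimal central projections. Then $\mathcal SZ_\lambda$ is the algebra of $d_\lambda\times d_\lambda$ matrices, acting with some multiplicity $m_\lambda$. The largest eigenvalue $b_\lambda$ of $\sigma_nZ_\lambda$ satisfies $b_\lambda m_\lambda\le1$.

Define the projection $P=\sum_\lambda\sum_{b\ge\eta b_\lambda}Z_\lambda\Pi_b'$. It commutes with each $\Pi'_b$, so
$$\|(1-P)B\|_2^2\le\operatorname{Tr}(1-P)\sigma_n\le\eta\sum_\lambda b_\lambda d_\lambda m_\lambda\le\eta\dim\mathcal S\to0.\tag{10}$$

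Fix an orthonormal eigenbasis of each block $\rho_{\mathbf x}$ of $\rho_n$. Let $T_z$ project onto the sum of the spaces $\mathcal SZ_\lambda v$. Here $\lambda$ is arbitrary, and $v$ runs over the basis vectors of the $\rho_{\mathbf x}$ with $\varphi_n(\mathbf x)=z$ whose eigenvalue exceeds $\eta b_\lambda e^{-h}$. By construction, $T_z$ commutes with $\mathcal S$, and
$$(1-T_{\varphi_n(\mathbf x)})PB_{\mathbf x}=0.\tag{11}$$
For fixed $\lambda$, there are at most $e^h/(\eta b_\lambda)$ such vectors over all $z$, because $\operatorname{Tr}\rho_n=1$. Each contributes a dimension of at most $d_\lambda^2$. Therefore
$$\frac1{M_n}\sum_z\operatorname{Tr}T_z\sigma_n\le\frac1{M_n}\sum_\lambda b_\lambda d_\lambda^2\frac{e^h}{\eta b_\lambda}\le\eta\dim\mathcal S\to0.\tag{12}$$

Consider the following channel. It reads $z$, measures $\{T_z,T_z^\perp\}$ and discards $z$. On the outcome $T_z$ it outputs the flag. Otherwise it applies a uniformly random permutation to $E^n$, an operation that we denote by $\operatorname{Sym}$.

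By (12), the image of the ideal state is within $o(1)$ of $\sigma_n\oplus0$. By (10) and (11), the unflagged part of the image of the actual state is within $o(1)$ of
$$\gamma_n'=\operatorname{Sym}\sum_{\mathbf x}T_{\varphi_n(\mathbf x)}^\perp\Gamma_{\mathbf x}\Gamma_{\mathbf x}^*T_{\varphi_n(\mathbf x)}^\perp .$$
For positive $Y\in\mathcal S$, commutation gives $T_z^\perp YT_z^\perp\le Y$, and so $\operatorname{Tr}Y\gamma_n'\le\operatorname{Tr}Y\gamma_n$. Since $\gamma_n-\gamma_n'\in\mathcal S$, it follows that $\gamma_n'\le\gamma_n$. By (3) and Lemmas 3.1 and 3.2,
$$(\varphi_n(\rho_n),\pi_{M_n}\otimes\sigma_n)\succeq[\gamma_n',\sigma_n]\succeq[\gamma_n,\sigma_n]\succeq[\omega_L,\tau].\qquad∎$$

**Remark 3.1.** The errors in this proof are uniform in $\varphi_n$. The converse therefore also holds for mappings selected by a public seed, since the channel may depend on the seed.

**Theorem 3.3.** Let $V>0$ and $\log M_n=nH+L\sqrt n+o(\sqrt n)$. For every regular $\mathbf D$,
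$$\lim_{n\to\infty}\min_{\varphi}\mathbf D(\varphi(\rho_n)\|\pi_{M_n}\otimes\sigma_n)=F_{\mathbf D}(L),\tag{13}$$
$$S^{(2)}(\Delta)=\sup\{L':F_{\mathbf D}(L')\le\Delta\}.\tag{14}$$
One sequence of mappings attains (13) for all regular $\mathbf D$.

*Proof:* Data processing and uniform continuity turn $\succeq$ into an asymptotic inequality between divergences. Theorem 3.2 gives $\liminf\mathbf D\ge F_{\mathbf D}(L)$ for all mappings of second-order rate at least $L$. The mappings of Theorem 3.1, which do not depend on $\mathbf D$, give $\limsup\mathbf D\le F_{\mathbf D}(L)$. ∎

## IV. Relaxation of Boundedness

When $f(0)=\infty$, approximation in trace norm is not enough. A rare event that is much rarer under the actual state than under the ideal one can dominate the divergence. We exclude such events by requiring the same mapping to work for a family of slightly more random sources.

**Theorem 4.1.** If $\rho>0$, the mappings in Theorem 3.1 can be chosen so that $(\varphi_n(\rho_n),\pi_{M_n}\otimes\sigma_n)\in\mathcal C(K,c)$ for some $K,c>0$ and all large $n$.

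*Proof:* Put $\delta=\log|\mathcal X|-H>0$ and
$$\rho^{(\theta)}=(1-\theta)\rho+\theta\,\pi_{|\mathcal X|}\otimes\sigma\qquad(0\le\theta\le1).$$
This source has marginal $\sigma$. By concavity, its conditional entropy is at least $H+\theta\delta$. Its eigenvalues are bounded away from zero uniformly in $\theta$.

Let $\theta=j/\sqrt n$ for integers $j_0\le j\le\sqrt n$. Choose the constant $j_0\ge1$ so that $\log M_n\le n(H+\theta\delta/4)$. Apply (9), which holds for any source, to $\rho^{(\theta)}$ with $h=n(H+\theta\delta/2)$. The first term is at most $(n+1)^{d/2}e^{-j\sqrt n\delta/8}$, and Hoeffding's inequality bounds the second. For large $n$, their sum is at most $3e^{-2c_1j^2}$ with a constant $c_1>0$.

By Markov's inequality and a union bound, there is a constant $C_1$ such that, with probability at least $1/2$,
$$\big\|\varphi\big((\rho^{(\theta)})^{\otimes n}\big)-\pi_{M_n}\otimes\sigma_n\big\|_1\le C_1e^{-c_1j^2}\quad\text{for all these }j.\tag{15}$$
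A random mapping fails to be onto with probability at most $M_n\exp(-|\mathcal X|^n/M_n)\to0$. We can thus choose $\varphi_n$ onto, satisfying (15), and as in Theorem 3.1.

Let a projection have probability $p$ under the actual state and $q$ under the ideal state. Pull it back through $\varphi_n$ to an operator $0\le T'\le1$. Since $\operatorname{Tr}(\rho^{(\theta)})^2\rho^{-1}=1+O(\theta^2)$, Cauchy–Schwarz gives
$$\operatorname{Tr}T'(\rho^{(\theta)})^{\otimes n}\le\|T'\rho_n^{1/2}\|_2\,\|\rho^{-1/2}\rho^{(\theta)}\|_2^n\le\sqrt p\,e^{C_2j^2}.$$
Together with (15), this yields
$$q\le\sqrt p\,e^{C_2j^2}+C_1e^{-c_1j^2}\qquad(j_0\le j\le\sqrt n).\tag{16}$$

Let $e^{-C_3}$ be the least eigenvalue of $\rho$. Since $\varphi_n$ is onto, $\varphi_n(\rho_n)\ge e^{-nC_3}$, and hence $q\le e^{nC_3}p$. If $p\le e^{-2nC_3}$, this gives $q\le\sqrt p$.

Otherwise put $\varepsilon=\min\{1/(4C_2),1/(2C_3)\}$ and $j=\lfloor\sqrt{\varepsilon\log(1/p)}\rfloor\le\sqrt n$. If $j\ge j_0$, then (16) gives $q\le p^{1/4}+C_1p^{c_1\varepsilon/4}$. If $j<j_0$, then $p$ is bounded below by a constant. In every case $q\le Kp^c$ for suitable $K$ and $c$. ∎

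**Theorem 4.2.** If $\rho>0$ and $V>0$, all conclusions of Theorem 3.3 hold for tame divergences. In particular, under C2') and C3) they hold for $D_f^{\rm M}$, for $D_f^{\rm H}$ and, when $f$ is operator convex, for $D_f^{\rm P}$.

*Proof:* For the converse, use $\mathbf D\ge\mathbf D_k$ and Theorem 3.2, and let $k\to\infty$. For the mappings of Theorem 4.1, we have $\mathbf D\le\mathbf D_k+\varepsilon_k$ for all large $n$, where $\varepsilon_k\to0$. Hence $\limsup\mathbf D\le F_{\mathbf D_k}(L)+\varepsilon_k\le F_{\mathbf D}(L)+\varepsilon_k$. ∎

**Proposition 4.1.** Let $\mathbf D$ be one of the divergences of Definition 2.1, with $f$ satisfying C2'). Assume either $f(0)<\infty$, or C3) and $\rho>0$. Then
$$f\big(\Phi(-L/\sqrt V)\big)\le F_{\mathbf D}(L)\le\mathbb Ef\big(g_L(\sqrt{V_1}Z)\big).\tag{17}$$
The upper bound is an equality if $Q$ commutes with $\sigma$. Moreover, $S^{(2)}(\Delta)$ is finite for $0<\Delta<f(0)$.

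*Proof:* By monotone convergence it suffices to prove (17) in the regular case. Measuring the flag gives the lower bound. The channel $u\mapsto\tau^{1/2}u(\hat Q)\tau^{1/2}$, defined on densities with respect to $N(0,V_1)$, gives the upper bound. If $Q$ commutes with $\sigma$, there are no oscillators and this channel is the identity.

As $L\to\infty$, the lower bound tends to $f(0)$. The upper bound is finite. In the unbounded case this follows from C3), because $V_2>0$ and $\log(1/g_L(q))=O(1+q^2)$. By dominated convergence, the upper bound tends to zero as $L\to-\infty$. Now use (14). ∎

## V. Beyond Conditions C2') and C3)

Without side information, intrinsic randomness does not require C3) [1]. With side information, the growth of $f$ at zero can change even the first-order rate.

Until Corollary 5.1, let $E$ be classical, with $P_{XE}(x,e)=P(e)W_e(x)>0$. Then $V_1$ is the variance of $H(W_E)$, and $V_2$ is the mean varentropy of $W_E$. Let $H_a$ denote the Rényi entropy of order $a$. For $0<s<\infty$, define
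$$R_s=\inf_{\lambda>0}\ -\frac1{s\lambda}\log\sum_eP(e)\exp\big\{-s\lambda H_{1/(1+\lambda)}(W_e)\big\}.\tag{18}$$
Put $R_0=H$ and $R_\infty=\min_eH(W_e)>0$. Then $R_s$ is nonincreasing on $[0,\infty]$. Exponential averages of Rényi entropies also appear in [11].

**Theorem 5.1.** Let $P_{XE}>0$ and $V>0$, and let $f$ satisfy C2').

(i) For $0\le\Delta<f(0)$, the first-order optimum rate for $D_f$ is $S^{(1)}(\Delta)=R_{s_f}$.

(ii) The critical exponent $s^*=\sup\{s<\infty:R_s=H\}$ satisfies $0<s^*\le V_2/V_1$, where $V_2/0=\infty$. If $s_f<s^*$, then (13) and (14) hold for $D_f$, with the limit given by (1). If $s_f>s^*$, then $R_{s_f}<H$.

For a distribution $\nu$ of $E$ and $R<\log|\mathcal X|$, put
$$G(\nu,R)=\min\Big\{\sum_e\nu(e)D(U_e\|W_e):\ \sum_e\nu(e)H(U_e)\ge R\Big\}.$$
Lagrange duality gives
$$G(\nu,R)=\max_{\lambda\ge0}\lambda\Big(R-\sum_e\nu(e)H_{1/(1+\lambda)}(W_e)\Big),\tag{19}$$
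and a minimizer has the form $U_e\propto W_e^{1/(1+\lambda)}$. By the Gibbs variational principle, for $0<s<\infty$,
$$R\le R_s\iff sG(\nu,R)\le D(\nu\|P)\ \text{ for all }\nu.\tag{20}$$
Write $\Theta(z,\mathbf e)=M_nW^n(\varphi^{-1}(z)|\mathbf e)$. Then $D_f=\mathbb Ef(\Theta)$, where the expectation is under the ideal distribution.

**Lemma 5.1.** Let $R<\log|\mathcal X|$, $\log M_n\le nR+O(\sqrt n)$ and $\varepsilon>0$. There is a constant $C$ such that a random mapping satisfies, with probability tending to one,
$$\Theta(z,\mathbf e)\ge\exp\{-(1+\varepsilon)nG(\nu_{\mathbf e},R)-C\}\quad\text{for all }z,\mathbf e,$$
where $\nu_{\mathbf e}$ is the type of $\mathbf e$.

*Proof:* All constants below are uniform in $\mathbf e$. Let $U$ be the minimizer above for $G=G(\nu_{\mathbf e},R)$. Put $U'=(1-\theta)U+\theta/|\mathcal X|$ with $\theta=j/\sqrt n$. All entries of $U$ and $U'$ are at least $\min_{e,x}W_e(x)$.

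The mean entropy of $U'$ is at least $R+\theta(\log|\mathcal X|-R)$. For a large constant $j$, Chebyshev's inequality shows that $U'^n(\mathbf x|\mathbf e)\le1/(n^2M_n)$ with $U'^n$-probability at least $3/4$.

Let $G'=\sum_e\nu_{\mathbf e}(e)D(U'_e\|W_e)$. Taylor's formula and Pinsker's inequality give $G'\le G+O(\theta\sqrt G+\theta^2)$. They also show that $\log(U'^n/W^n)$, whose mean under $U'^n$ is $nG'$, has variance $O(nG')$. Hence, with $U'^n$-probability at least $3/4$,
$$\log(U'^n/W^n)\le nG'+O(\sqrt{nG'})\le(1+\varepsilon)nG+C'.$$

The set $A$ on which both bounds hold has $U'^n$-mass at least $1/2$. For fixed $z$, the quantity $n^2M_nU'^n(A\cap\varphi^{-1}(z)|\mathbf e)$ is a sum of independent variables in $[0,1]$, with mean at least $n^2/2$. By the Chernoff bound, it is at least $n^2/4$ except with probability $e^{-n^2/16}$. In that case $\Theta(z,\mathbf e)\ge\frac14e^{-(1+\varepsilon)nG-C'}$. A union bound over the exponentially many $(z,\mathbf e)$ finishes the proof. ∎

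*Proof of Theorem 5.1:*

(Critical exponent:) As $\lambda\downarrow0$, the expression in (18) is $H+\frac\lambda2(V_2-sV_1)+O(\lambda^2)$. Hence $s^*\le V_2/V_1$.

Mixing each $W_e$ with the uniform distribution, with weight $O(\|\nu-P\|_1)$, raises the $\nu$-mean entropy to at least $H$. Thus $G(\nu,H)=O(\|\nu-P\|_1^2)$. Pinsker's inequality and (20) give $s^*>0$. The last assertion of (ii) follows from the monotonicity of $R_s$.

(Direct part:) Suppose $s_f<s'<\infty$, $R\le R_{s'}$ and $\log M_n\le nR+O(\sqrt n)$. Choose $s\in(s_f,s')$ and $\varepsilon>0$ with $c:=s(1+\varepsilon)/s'<1$. By Lemma 5.1 and (20), with probability tending to one the mapping satisfies
$$\mathbb E\,\Theta^{-s}\le e^{sC}\,\mathbb E\,e^{cnD(\nu_{E^n}\|P)}\le e^{sC}(1-c)^{-(d-1)}.$$
The last step is Agrawal's bound [23] for the type of $n$ i.i.d. samples on $d$ letters. Since $f(t)=O(t^{-s''})$ near zero for some $s''<s$,
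$$0\le D_f-D_{f_k}\le\mathbb E[f(\Theta);\ \Theta<1/k]\to0\quad(k\to\infty),\tag{21}$$
uniformly in $n$.

If $s_f<s^*$, we may take $R=H$. Then (21) replaces Theorem 4.1 in the proof of Theorem 4.2, and (ii) follows.

For (i), let $0<R<R_{s_f}$ and $M_n=\lceil e^{nR}\rceil$. Since $R<H$, (9) shows that each $D_{f_k}$ tends to zero in probability. It remains to secure (21).

- If $s_f=0$, take any $s'\in(0,s^*)$.
- If $0<s_f<\infty$, take $s'=s_fR_{s_f}/R$. Then $R\le R_{s'}$ by (20), because $G(\nu,\cdot)$ is convex and vanishes at zero.
- If $s_f=\infty$, then $G(\nu,R)=0$ for all $\nu$. Lemma 5.1 gives $\Theta\ge e^{-C}$, so $D_f=D_{f_k}$ for large $k$.

In each case there are mappings with $D_f\to0$.

(Converse part:) Suppose $\liminf_n n^{-1}\log M_n>R_{s_f}$. If $s_f=0$, Theorem 3.2 applies for every $L$. By (17) for each $f_k$, we get $\liminf D_f\ge f(0)>\Delta$.

Let $s_f>0$. Choose $R<\log|\mathcal X|$ strictly between $R_{s_f}$ and $\liminf_n n^{-1}\log M_n$. By (19) and (20), or by the definition of $R_\infty$, there are $\nu$ and $\lambda>0$ with
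$$\gamma:=\lambda\Big(R-\sum_e\nu(e)H_a(W_e)\Big)>0,\qquad s_f\gamma>D(\nu\|P),$$
where $a=1/(1+\lambda)$. Let $\mathbf e$ have type $\nu_n$, where $\nu_n\to\nu$. Subadditivity of $t^a$ gives
$$\frac1{M_n}\sum_z\Theta(z,\mathbf e)^a\le M_n^{a-1}\sum_{\mathbf x}W^n(\mathbf x|\mathbf e)^a\le\tfrac12e^{-an\gamma}$$
for large $n$. So $\Theta(z,\mathbf e)\le e^{-n\gamma}$ for at least half of the $z$.

Subtract from $f$ a tangent at $1$, obtaining $\tilde f\ge0$ with the same divergence. Then
$$D_f\ge\tfrac12e^{-nD(\nu\|P)-o(n)}\tilde f(e^{-n\gamma}).$$
By the monotonicity of $f$, $\limsup_n n^{-1}\log\tilde f(e^{-n\gamma})=s_f\gamma$. Hence $\limsup D_f=\infty$. ∎

**Corollary 5.1.** If $f$ violates C2') or C3), there is a strictly positive classical source with $V>0$ for which $S^{(2)}(\Delta)=-\infty$ for every finite $\Delta\ge0$.

*Proof:* Suppose C2') fails, and take any such source and any $L$. Theorem 3.2 gives a test whose actual probability tends to $\Phi(L/\sqrt V)>0$ and whose ideal probability tends to zero. Since $c_f=\infty$, data processing gives $D_f\to\infty$.

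Suppose C2') holds and $s_f>0$. Let $E$ be a fair bit, with $W_0=(\frac12,\frac12)$ and $W_1=(1-\eta,\eta)$. As $\eta\downarrow0$, we have $V_2\to0$ and $V_1\to(\log2)^2/4$. For small $\eta$, therefore, $s^*<s_f$, and Theorem 5.1 gives $S^{(1)}(\Delta)<H$. ∎

## VI. Particularization to Several Distance Measures

### A. Trace distance and $E_\gamma$-divergence

Let $\mathbf D(\alpha\|\beta)=\operatorname{Tr}(\alpha-\gamma\beta)^+$ with $\gamma\ge1$. Since $\omega_L\le\tau$, only the flag contributes. Hence
$$F_{\mathbf D}(L)=\Phi(L/\sqrt V),\qquad S^{(2)}(\Delta)=\sqrt V\,\Phi^{-1}(\Delta)\quad(0<\Delta<1).$$
For $\gamma=1$ this is the rate in [7]. The independence of $\gamma$, observed in [1], thus persists under quantum side information.

### B. Hellinger-type distances

For the Petz divergence with $f(t)=1-t^a$ and $0<a<1$, Theorem 3.3 gives
$$F_{\mathbf D}(L)=1-\operatorname{tr}\omega_L^a\tau^{1-a}.$$
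This determines the second-order rate for the Petz–Rényi divergences of all orders in $(0,1)$.

The quantity $1-\|\alpha^{1/2}\beta^{1/2}\|_1$ is also regular, and its limit is $1-\|g_L(\hat Q)^{1/2}\tau\|_1$. The classical expression (1) with $f(t)=1-\sqrt t$ is instead $1-\operatorname{tr}g_L(\hat Q)^{1/2}\tau$. The two agree only if $g_L(\hat Q)$ commutes with $\tau$. They therefore differ whenever $V_2>0$ and $Q$ does not commute with $\sigma$.

### C. Reverse relative entropy

Let $f(t)=-\log t$ and $\rho>0$. For the Umegaki relative entropy $D$, Theorem 4.2 gives
$$\lim_{n\to\infty}\min_\varphi D\big(\pi_{M_n}\otimes\sigma_n\,\big\|\,\varphi(\rho_n)\big)=D(\tau\|\omega_L).$$
If $Q$ commutes with $\sigma$, the limit is $-\mathbb E\log\Phi\big((\sqrt{V_1}Z-L)/\sqrt{V_2}\big)$. Without side information it reduces to $-\log\Phi(-L/\sqrt V)$, in agreement with [1].

## VII. Concluding Remarks

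Without side information the Gaussian pair is binary, which explains why $f$ enters the formulas of [1] only through $f^{-1}(\Delta)$. Classical side information adds a normal variable, and noncommuting side information can add thermal oscillators. In each case one sequence of mappings is asymptotically optimal for all regular divergences. By Proposition 4.1 and Corollary 5.1, C2') and C3) are exactly the conditions under which the second-order rate for $D_f^{\rm M}$ or $D_f^{\rm H}$ is finite at all nontrivial error levels, for every source of full rank with $V>0$.

Three cases are not settled here:

- the critical case $s_f=s^*$ in Theorem 5.1(ii);
- the quantum counterpart of (18);
- unbounded $f$-divergences for sources that are not of full rank.

In the last case some support condition is necessary. If one value of a classical $E$ determines $X$ and $f(0)=\infty$, then $D_f=\infty$ for every $M_n\ge2$.
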